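\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,hyperref,parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\CLSI}{C_{\mathsf{LSI}}}
\newcommand{\CPI}{C_{\mathsf{PI}}}
\newcommand{\sep}{\,\|\,}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}_\phi}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\overline{W}}

\title{Mirror Mean-Field Langevin Dynamics\\ without a Log-Sobolev Inequality}
\author{Claude}
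\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu and Kim introduced the mirror mean-field Langevin dynamics (MMFLD) to optimize over probability measures on a convex domain, and bounded the error of its discretization under a uniform-in-$N$ mirror log-Sobolev inequality. We show that this inequality is incompatible with their other hypotheses, and prove a guarantee that does not need it. On any bounded convex domain with a self-concordant barrier, the algorithm with $N$ particles and step size $\eta$ converges at a linear rate independent of $N$, up to an error $O(1/N)+\widetilde O(\eta)$. With one more bounded derivative the error is $O(1/N)+\widetilde O(\eta^2)$. The only isoperimetric input is a one-particle mirror Poincar\'e inequality, which holds automatically. The orders $1/N$ and $\eta^2$ are optimal, and the logarithmic factor in our rate is necessary for a bound of this form.
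\end{abstract}

\section{Introduction}
Let $\X\subseteq\R^d$ be convex, let $F$ be a linearly convex functional of probability measures on $\X$, and let $\lambda>0$. We consider the minimization of
\begin{equation}\label{eq:L}
\cL(\mu):=F(\mu)+\lambda\Ent(\mu),\qquad \Ent(\mu):=\int\mu\log\mu\,dx.
\end{equation}
A typical instance is the training of a wide two-layer network with constrained weights.

For linear $F$ this is a constrained sampling problem, which the mirror Langevin dynamics solves by diffusing in the Hessian metric of a barrier $\phi$ \cite{zhang,chewi20,ahn,jiang}. For nonlinear $F$ and $\X=\R^d$, the standard method is the mean-field Langevin dynamics (MFLD) \cite{nws,chizat}. Its particle approximation is well understood under log-Sobolev inequalities (LSI) \cite{crw,suzuki,nitanda24,nitanda25}.

Gu and Kim \cite{gk} combined the two methods into the MMFLD. Their main result \cite[Theorem 4.2]{gk} bounds the objective gap per particle after $k$ steps by
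\begin{equation}\label{eq:gk}
e^{-\CLSI\lambda\eta k}\cdot(\text{initial gap})+\frac{LR^2}{2N}+\exp\Big(\frac{2c_1D}{\sqrt{c_2}}\Big)\frac{\eta M_2^4(\eta M_1^2+2\lambda d)}{\CLSI\lambda}.
\end{equation}
Here $\CLSI$ is an assumed mirror LSI constant of the $N$-particle Gibbs measure, $c_1$ and $c_2$ are the self-concordance and strong convexity constants of the mirror map, and $D$ is the diameter of $\nabla\phi(\X)$. The remaining constants describe the regularity of $F$.

There are two obstacles to applying \eqref{eq:gk}. The gradient of a barrier is unbounded, so $D=\infty$. Moreover, as we show below, the mirror LSI always fails under the other hypotheses of the theorem. The extension to a mirror Poincar\'e inequality, which \cite{gk} leaves open, is therefore needed to obtain a guarantee in their setting. The usual Poincar\'e analysis does not provide it: that analysis tracks the $\chi^2$ divergence, which is initially exponentially large in $N$.

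\subsection{Contributions}
We prove a bound of the form \eqref{eq:gk}, for the same algorithm, with no LSI and no dependence on $D$ (Theorem \ref{thm:main}). The rate is governed by a one-particle mirror Poincar\'e constant, for which we give an explicit positive lower bound. The particle error is at most $2LR^2/N$ for every $N$, and at most $LR^2/(2N)$ for large $N$.

With one more bounded derivative, we improve the time discretization error from first to second order. Accuracy $\epsilon$ then takes $\widetilde O(\epsilon^{-1/2})$ iterations, whereas \eqref{eq:gk} and its Euclidean counterparts \cite{suzuki,nitanda24,nitanda25} correspond to $\widetilde O(\epsilon^{-1})$. Section \ref{sec:lower} gives lower bounds. The two main tools are a weak LSI that is uniform in $N$ (Section \ref{sec:iso}) and two interpolations of one step of the algorithm (Section \ref{sec:disc}). Related work is discussed in Appendix \ref{app:related}.

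\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm and $H=\nabla^2\phi$. The local norms are $\|u\|_x^2=\langle u,H(x)u\rangle$ and $\|\xi\|_{x,*}^2=\langle\xi,H(x)^{-1}\xi\rangle$. The latter has inner product $\langle\cdot,\cdot\rangle_*$, and we omit $x$ when it is clear. For a multilinear map, $\|\cdot\|_x$ is the induced operator norm. The Riemannian distance of $H$ is $\dist$. On $\X^N$ these symbols refer to the barrier $\sum_i\phi(x^i)$, and $\mu_\bx=\frac1N\sum_i\delta_{x^i}$. Measures are identified with their densities, and
\[
\FI(\nu\sep p):=\int\Big\|\nabla\log\frac\nu p\Big\|_*^2d\nu=4\int\Big\|\nabla\sqrt{\nu/p}\Big\|_*^2dp .
\]
The letters $c,C$ denote positive universal constants, which may change from line to line.

\section{Preliminaries}

\subsection{Self-Concordant Barriers}
\begin{assumption}[Barrier]\label{as:bar}
The set $\X$ is bounded, open and convex. The function $\phi\in C^\infty(\X)$ tends to $+\infty$ at $\partial\X$, has $H\succ0$, and satisfies $\|\nabla^3\phi\|_x\le2$ and $\|\nabla\phi\|_{x,*}^2\le\vartheta$ for some $\vartheta\ge1$.
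\end{assumption}
Every bounded convex domain has such a barrier with $\vartheta=O(d)$ \cite{nn}. The algorithm and the objective gap are affine invariant, so we normalize $\phi(0)=0$, $\nabla\phi(0)=0$ and $H(0)=I$. We use the following standard facts \cite[Chapter 2]{nn}, \cite[Sections 4.1--4.2]{nesterov}.

\begin{lemma}\label{lem:sc}
The map $\nabla\phi:\X\to\R^d$ is a diffeomorphism with inverse $\nabla\phi^*$, and $(\X,\dist)$ is complete. Let $x\in\X$ and $t=\|x'-x\|_x$.
\begin{enumerate}
\item[(i)] If $t<1$, then $x'\in\X$, $(1-t)^2H(x)\preceq H(x')\preceq(1-t)^{-2}H(x)$, and $\dist(x,x')\le-\log(1-t)$. If $t\le\frac12$, then $\phi(x')\le\phi(x)+\langle\nabla\phi(x),x'-x\rangle+t^2$. The same holds for the conjugate $\phi^*$, whose local norm at $\nabla\phi(x)$ is $\|\cdot\|_{x,*}$.
\item[(ii)] If $x'\in\X$, then $\langle\nabla\phi(x')-\nabla\phi(x),x'-x\rangle\ge t^2/(1+t)\ge t-1$.
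\item[(iii)] If $x'\in\X$ and $\langle\nabla\phi(x),x'-x\rangle\ge0$, then $t\le3\vartheta$. In particular $|x|\le3\vartheta$ on $\X$, and $\|u\|_x\le3\vartheta$ whenever $x\pm u\in\overline\X$.
\end{enumerate}
\end{lemma}

\subsection{The Discretized MMFLD}
\begin{assumption}[Objective]\label{as:obj}
We have $F(\mu)=\Psi(\int h\,d\mu)+\int v\,d\mu$ for smooth functions $h:\X\to\R^m$, $\Psi:\R^m\to\R$ and $v:\X\to\R$, where $|h|\le R$, $0\preceq\nabla^2\Psi\preceq LI$, and $v$ is convex.
\end{assumption}
The empirical risk $\frac1n\sum_j\ell(\int h(x,z_j)d\mu(x),y_j)$ of \cite{gk}, with neurons bounded by $R$ and an $L$-smooth convex loss, has this form: stack the neurons and divide by $\sqrt n$. We denote the first variation of $F$ by
\[
f_\mu(x):=\big\langle\nabla\Psi(\textstyle\int h\,d\mu),h(x)\big\rangle+v(x).
\]

\begin{assumption}[Relative regularity]\label{as:reg}
For all $\mu$, $x\in\X$ and $\bx,\bx'\in\X^N$,
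\begin{gather*}
-\langle\nabla f_\mu(x),x\rangle\le M_0,\qquad\|\nabla f_\mu(x)\|_{x,*}\le M_1,\qquad\|\nabla^2f_\mu(x)\|_x\le M_2,\\
\|\nabla f_{\mu_\bx}(x)-\nabla f_{\mu_{\bx'}}(x)\|_{x,*}\le M_2\,\dist(\bx,\bx')/\sqrt N.
\end{gather*}
\end{assumption}
The bounds involving $M_1$ and $M_2$ follow from \cite[Assumption 5]{gk}, by applying it to nearby points and integrating along curves. The one-sided bound $M_0$ is additional. Since $v$ is convex, it holds whenever $h$ is Lipschitz in the Euclidean sense. The next assumption is used only for the second-order bound.

\begin{assumption}[One more derivative]\label{as:high}
For all $\mu$ and $x$, we have $\|\nabla^4\phi\|_x\le c_4$, $\|Dh\|_x\le A$, $\|D^2h\|_x\le A$ and $\|\nabla^3f_\mu\|_x\le A_3$. Also $\|\nabla^3\Psi(a)\|\le L_3$ for $|a|\le R$. We set $M_3:=A_3+3LA^2+L_3A^3$.
\end{assumption}
The logarithmic barriers of polytopes, ellipsoids and spectrahedra have $c_4=6$, because along each line they equal a constant minus $\sum_j\log(1+ts_j)$ with real $s_j$. Lemma \ref{lem:sc} also gives $|u|\le3\vartheta\|u\|_x$. For these barriers, Assumptions \ref{as:reg} and \ref{as:high} therefore hold whenever $h$ and $v$ are smooth near $\overline\X$. They continue to hold if a nonnegative multiple of $\phi$ is added to $v$.

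We study \cite[Algorithm 1]{gk}. The particles start independently from $\mu_0$, and one step is
\begin{equation}\label{eq:alg}
Y_0^i=\nabla\phi(X_k^i)-\eta\nabla f_{\mu_{\mathbf X_k}}(X_k^i),\qquad dY_t^i=\sqrt{2\lambda[\nabla^2\phi^*(Y_t^i)]^{-1}}\,dB_t^i,\qquad X_{k+1}^i=\nabla\phi^*(Y_\eta^i).
\end{equation}
As in \cite{ahn,gk}, the diffusion, which makes no queries to $F$, is taken to be simulated exactly. Let $\mu_k^{(N)}$ be the law of $\mathbf X_k$.

The direct method gives a minimizer $\mu_*$ of \eqref{eq:L}, which is unique by strict convexity. The particle objective $\cL^{(N)}(\nu):=N\E_\nu F(\mu_\bx)+\lambda\Ent(\nu)$ is minimized by $\mu_*^{(N)}\propto\exp(-NF(\mu_\bx)/\lambda)$. The quantity bounded in \eqref{eq:gk} is $\Delta(\mu_k^{(N)})$, where
\begin{equation}\label{eq:gap}
\Delta(\nu):=\frac1N\cL^{(N)}(\nu)-\cL(\mu_*)=\Delta(\mu_*^{(N)})+\frac\lambda N\KL(\nu\sep\mu_*^{(N)}).
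\end{equation}
As in \cite{nitanda24,gk}, we have $0\le\Delta(\mu_*^{(N)})\le LR^2/(2N)$. The lower bound follows from Jensen's inequality and subadditivity of entropy. The upper bound follows by evaluating $\Delta$ at $\mu_*^{\otimes N}$ and using $\nabla^2\Psi\preceq LI$.

\section{Isoperimetry for MMFLD}\label{sec:iso}
A density $p$ satisfies the \emph{mirror LSI} with constant $\alpha>0$ if $2\alpha\KL(\nu\sep p)\le\FI(\nu\sep p)$ for all $\nu$. It satisfies the \emph{mirror Poincar\'e inequality} with constant $\alpha$ if $\alpha\Var_p(g)\le\int\|\nabla g\|_*^2dp$ for all $g$. In our setting the first never holds and the second always does. The proofs for this section are in Appendix \ref{app:iso}.

\begin{proposition}[Failure of the mirror LSI]\label{prop:nolsi}
Let $\X$ be any open convex set. Let $\phi\in C^3(\X)$ satisfy $H\succ0$, $\nabla\phi(\X)=\R^d$ and $|\nabla^3\phi^*(y)[u,u,u]|\le2c_1\langle u,\nabla^2\phi^*(y)u\rangle^{3/2}$. Then no probability density $p\propto e^{-\psi}$ on $\X$ with $\sup\|\nabla\psi\|_*<\infty$ satisfies a mirror LSI.
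\end{proposition}
Applied on $\X^N$, this shows that Assumptions 5, 7 and 8 of \cite{gk} cannot hold together for any $N$.\footnote{We read their Assumption 7 as self-concordance of $\phi^*$, which is how it is used. Their Proposition B.1 derives a mirror LSI from a Euclidean one when $H\succeq\alpha I$. However, that condition bounds $\FI$ above by $1/\alpha$ times the Euclidean Fisher information, and the argument needs a lower bound.}

From now on, $\CPI$ is any number in $(0,1]$ such that, under $\mu_*^{(N)}$, every conditional law of one particle given the others satisfies the mirror Poincar\'e inequality with constant $\CPI$. The cross-ratio argument from the theory of Dikin walks \cite{lv,narayanan,llv} shows that it can be chosen independently of $N$.

\begin{proposition}[Mirror Poincar\'e inequality]\label{prop:pi}
Under Assumptions \ref{as:bar} and \ref{as:obj}, one may take
\[
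\CPI=\frac{e^{-\Omega/\lambda}}{144\vartheta^2},\qquad\Omega:=2R\sup_{|a|\le R}|\nabla\Psi(a)|.
\]
If all proximal Gibbs measures $\hat\mu\propto e^{-f_\mu/\lambda}$ satisfy the mirror Poincar\'e inequality with constant $\alpha\le1$, one may also take $\CPI=\alpha e^{-2LR^2/(\lambda N)}$.
\end{proposition}

Our substitute for the LSI has a small defect, controlled by a moment of the Lyapunov function
\[
W(x):=\sqrt{1+\phi^*(\nabla\phi(x))}\ \ge1,\qquad\bW(\nu):=\frac1N\sum_{i=1}^N\E_\nu W(x^i).
\]
We also set
\[
K:=d+\frac{M_0+\sqrt\vartheta M_1+LR^2}{\lambda},\qquad
\beta_N:=\begin{cases}\Delta(\mu_*^{(N)})\le\dfrac{LR^2}{2N}&\text{if }N\ge\Big(\dfrac{2M_2}{\lambda\CPI}\Big)^2,\\[2mm]\dfrac{2LR^2}{N}&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Uniform-in-$N$ weak mirror LSI]\label{thm:wlsi}
Under Assumptions \ref{as:bar}--\ref{as:reg}, for every $N\ge1$, every $\epsilon\in(0,1)$ and every bounded probability density $\nu$ on $\X^N$,
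\[
\Delta(\nu)\le\beta_N+\frac{CK\log(2\vartheta K/\epsilon)}{\CPI}\cdot\frac\lambda N\FI(\nu\sep\mu_*^{(N)})+\lambda\epsilon\bW(\nu).
\]
\end{theorem}
The last term is linear in $\nu$, so it can be averaged over conditional laws. As a result, we only have to control a one-particle moment along the algorithm.

\section{Discretization Analysis for MMFLD}\label{sec:disc}

\subsection{One-Step Interpolation}
For a sufficiently large universal constant $C$, define
\begin{align*}
\delta_\eta^{(1)}&:=C\eta(M_1+M_2)^2(\eta M_1^2+\lambda d),\\
\delta_\eta^{(2)}&:=C\eta^2\big[(M_1+M_2)(M_1+\lambda d)+\lambda d(c_4M_1+M_3)\big]^2.
\end{align*}
Call a density \emph{regular} if it is bounded above and below by positive constants.

\begin{proposition}\label{prop:step}
Let Assumptions \ref{as:bar}--\ref{as:reg} hold, let $\eta(M_1+M_2+\lambda d)\le c$, and put $\delta_\eta=\delta_\eta^{(1)}$. For every regular density $\nu$ there is a curve $(\rho_s)_{0\le s\le\lambda\eta}$ of regular densities, from $\nu$ to its image under \eqref{eq:alg}, with the following properties. We have $\bW(\rho_s)\le2\sqrt\vartheta(\bW(\nu)+K)$. The function $s\mapsto\KL(\rho_s\sep\mu_*^{(N)})$ is continuous, is locally absolutely continuous for $s>0$, and satisfies, almost everywhere,
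\begin{equation}\label{eq:diss}
\frac d{ds}\KL(\rho_s\sep\mu_*^{(N)})\le-\frac12\FI(\rho_s\sep\mu_*^{(N)})+\frac{N\delta_\eta}{\lambda^2}.
\end{equation}
If Assumption \ref{as:high} also holds, there is such a curve with $\delta_\eta=\delta_\eta^{(2)}$.
\end{proposition}
For the first-order bound, we carry the drift through the diffusion by a derivative flow. We compare local norms only between successive exits from Dikin ellipsoids, which avoids $D$. For the second-order bound, we compare the diffusing law with a moving reference measure that gradually undoes the drift step. The error is then deterministic and of size $O(\eta)$ per particle, so the $O(\sqrt\eta)$ Brownian displacement never enters.

\subsection{Convergence of the Discretized MMFLD}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:bar}--\ref{as:reg} hold and let $\eta(M_1+M_2+\lambda d)\le c$. Let $\mu_0$ have a bounded density and put $W_0:=\int W\,d\mu_0$. For $\varepsilon\in(0,1)$, set
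\[
\gamma:=\frac{c\,\CPI}{K\log(2\vartheta KW_0/\varepsilon)}.
\]
Then for all $N\ge1$ and $k\ge0$, the algorithm \eqref{eq:alg} satisfies
\[
\frac1N\cL^{(N)}(\mu_k^{(N)})-\cL(\mu_*)\le e^{-\gamma\lambda\eta k}\Big(\frac1N\cL^{(N)}(\mu_0^{(N)})-\frac1N\cL^{(N)}(\mu_*^{(N)})\Big)+\beta_N+\frac{\delta_\eta}{\gamma\lambda}+\lambda\varepsilon
\]
with $\delta_\eta=\delta_\eta^{(1)}$. If Assumption \ref{as:high} also holds, the same bound holds with $\delta_\eta=\delta_\eta^{(2)}$.
\end{theorem}
The proofs for this section are in Appendix \ref{app:proofs}. The number $W_0$ is always finite, and the initial gap is bounded uniformly in $N$. The parameter $\varepsilon$ appears only in the analysis. Taking $\varepsilon=(\lambda\eta)^2$ under Assumption \ref{as:high} gives
\[
\Delta(\mu_k^{(N)})\le C'\exp\Big(-\frac{\eta k}{C'\log(1/\lambda\eta)}\Big)+\frac{2LR^2}N+C'\eta^2\log\frac1{\lambda\eta},
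\]
where $C'$ does not depend on $k$, $N$ or $\eta$. Hence $O(LR^2/\epsilon)$ particles and $\widetilde O(\epsilon^{-1/2})$ iterations suffice for accuracy $\epsilon$. As in the Euclidean theory, the worst-case rate is exponentially small in $1/\lambda$, but the required number of particles does not depend on it.

\section{Lower Bounds}\label{sec:lower}
Let $\X=(-\frac\pi2,\frac\pi2)$, $\phi(x)=-\log\cos x$ and $\lambda=1$. Then $\vartheta=1$ and $c_4=6$, and each functional below satisfies Assumptions \ref{as:obj}--\ref{as:high}.

\begin{proposition}\label{prop:lower}
The following hold.
\begin{enumerate}
\item[(i)] Let $F(\mu)=4\int\phi\,d\mu$ and let $\mu_0$ be uniform on $(-\frac12,\frac12)$. Then $\liminf_k\Delta(\mu_k^{(N)})\ge c\eta^2$ for all $N$ and all small $\eta$.
\item[(ii)] Let $F(\mu)=\frac12(\int x\,d\mu)^2$. Then $\Delta(\nu)\ge c/N$ for all $\nu$ and all large $N$.
\item[(iii)] Let $F=0$ and $\eta\le1$. For each small $\varepsilon$ there is a bounded density $\mu_0$ with $W_0\le C$ such that, if $\Delta(\mu_k^{(N)})\le e^{-\gamma\eta k}\Delta(\mu_0^{(N)})+\varepsilon$ for all $k$, then $\gamma\le C/\log(1/\varepsilon)$.
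\end{enumerate}
\end{proposition}
In (iii) we have $\beta_N=\delta_\eta=0$, so the dependence of $\gamma$ on $\varepsilon$ in Theorem \ref{thm:main} is optimal. The proof is in Appendix \ref{app:lower}.

\section{Conclusion}
The discretized MMFLD converges uniformly in the number of particles under a one-particle mirror Poincar\'e inequality, with errors of optimal order in $N$ and, up to a logarithm, in $\eta$. This gives the Poincar\'e extension proposed in \cite{gk} for bounded domains with self-concordant barriers and smooth bounded neurons. We do not cover unbounded domains, mirror maps that are not self-concordant (such as the entropy on the simplex), or inexact simulation of the diffusion step.

\appendix

\section{Related Work}\label{app:related}
\paragraph{Mirror Langevin methods.} For linear $F$, the scheme \eqref{eq:alg} is due to Ahn and Chewi \cite{ahn}. Jiang \cite{jiang} gave an analysis under a mirror LSI, from which the factor involving $D$ in \eqref{eq:gk} originates. Other discretizations appear in \cite{zhang,ltvw,gv}, and our condition on $\nabla^4\phi$ is of the type used in \cite{gv}. The mirror Poincar\'e inequality gives $\chi^2$ convergence in continuous time \cite{chewi20}, and Lyapunov criteria for it are given in \cite{ckp}, where a radial bound like our $M_0$ also appears as a non-explosion condition. It has been remarked that a mirror LSI need not hold; see \cite{ahn,ccrz}. The recent high-accuracy and underdamped mirror samplers of \cite{ccrz,wwz} are analyzed for relatively convex potentials, whereas $NF(\mu_\bx)$ is generally nonconvex.

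\paragraph{Mean-field Langevin dynamics.} The closest Euclidean result is \cite{nitanda25}, which builds on \cite{crw} and obtains error $O(1/N+\eta)$ from an LSI for the conditional laws. Lemma \ref{lem:sandwich} is their defective entropy sandwich. Uniform-in-$N$ LSIs were proved in \cite{wang,cnz}. Lemma \ref{lem:upi}, and its use to remove a defect, adapt Wang's argument \cite{wang}. Under a Poincar\'e inequality, Wang and Chizat \cite{wc} prove local convergence of the continuous mean-field flow.

\paragraph{Techniques.} Weak LSIs and their relation to the Poincar\'e inequality are studied in \cite{cgg}, and moment-dependent LSIs are applied to Langevin algorithms in \cite{eh}. One-step interpolation, and the use of invariance of a divergence under the drift step, appear in \cite{vw}. Derivative flows are a classical way to differentiate a semigroup \cite{el}. Higher-order entropy bounds on $\R^d$ under additional smoothness are known for sampling \cite{wibisono,mou} and for kinetic mean-field schemes \cite{ms}.

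\section{Mirror Functional Inequalities}\label{app:iso}
Throughout the proofs we write
\[
m_j=M_j/\lambda,\qquad\tau=\lambda\eta,\qquad V(\bx)=NF(\mu_\bx)/\lambda,\qquad\Pi=\mu_*^{(N)}\propto e^{-V}.
\]
With $\bar h=\int h\,d\mu_\bx$ and $G=[Dh(x^1),\dots,Dh(x^N)]$, we have $\lambda\nabla_iV=\nabla f_{\mu_\bx}(x^i)$ and
\begin{equation}\label{eq:hess}
\lambda\nabla^2V=\operatorname{diag}\big(\nabla^2f_{\mu_\bx}(x^i)\big)+\Gamma,\qquad\Gamma:=\tfrac1NG^\top\nabla^2\Psi(\bar h)G\succeq0.
\end{equation}
Differentiating the last bound in Assumption \ref{as:reg} gives $\|(\Gamma\mathbf u)_i\|_{x^i,*}\le M_2\|\mathbf u\|_\bx/\sqrt N$. Hence
\begin{equation}\label{eq:hessbd}
\|\nabla^2V\|_\bx\le2m_2,\qquad\|\Gamma_{ii}\|_{x^i}\le M_2/\sqrt N.
\end{equation}
The diffusion step of \eqref{eq:alg} runs for time $\tau$ with generator
\[
\A u=\Tr(H\nabla_y^2u)=\nabla\cdot(H^{-1}\nabla u),\qquad\text{where } y=\nabla\phi(x),\quad\nabla_y=H^{-1}\nabla.
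\]
We will use Rothaus' lemma \cite[Lemma 5.1.4]{bgl}. With $\Ent_p(u)=\int u\log(u/\int u\,dp)\,dp$ and $\bar g=\int g\,dp$, it states that
\begin{equation}\label{eq:rothaus}
\Ent_p(g^2)\le\Ent_p((g-\bar g)^2)+2\Var_p(g).
\end{equation}

\subsection{Proof of Proposition \ref{prop:nolsi}}
After multiplying $\phi$ by a constant we may take $c_1=1$. The Hessian comparison in Lemma \ref{lem:sc}(i) uses only self-concordance, so it applies to $\phi^*$. For $y=\nabla\phi(x)$, the compact ellipsoid $E_x=\{y':\|y'-y\|_{x,*}\le\frac12\}$ therefore contains the Riemannian ball of radius $\frac14$ around $y$ and lies in the ball of radius $1$. Thus the metric is complete. Since $\R^d$ is not compact, the metric is unbounded by the Hopf--Rinow theorem.

In dual coordinates the density of $p$ is proportional to $e^{-\psi}/\det H$, and the volume of $E_x$ is proportional to $\sqrt{\det H(x)}$. The function $\psi$ is Lipschitz for $\dist$ by assumption, and $\log\det H$ is $2d$-Lipschitz by self-concordance. Fix $x_0$. It follows that there are $a,b>0$ such that $E_x$ has mass at least $ae^{-b\,\dist(x_0,x)}$ for all $x$. Choosing $x$ with $\dist(x_0,x)=t+1$ gives
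\[
p\big(\dist(x_0,\cdot)\ge t\big)\ge ae^{-b(t+1)}\qquad\text{for all }t>0.
\]
By Herbst's argument \cite[Section 5.4]{bgl}, a mirror LSI would give Gaussian tails for the $1$-Lipschitz function $\dist(x_0,\cdot)$. This is a contradiction.\qed

\subsection{Proof of Proposition \ref{prop:pi}}
Let the chord of $\X$ through $x\ne x'$ have endpoints $a,b$, in the order $a,x,x',b$. The cross-ratio distance is $\mathsf{cr}(x,x')=\frac{|x-x'||a-b|}{|a-x||x'-b|}$. By \cite[Theorem 2.5]{lv}, every log-concave density $p$ on $\X$ and every measurable partition $\X=S_1\cup S_2\cup S_3$ satisfy $p(S_3)\ge\mathsf{cr}(S_1,S_2)p(S_1)p(S_2)$. Parts (iii) and (i) of Lemma \ref{lem:sc} give
\[
\mathsf{cr}(x,x')\ge\frac{|x-x'|}{\min(|a-x|,|x-b|)}\ge\frac{\|x-x'\|_x}{3\vartheta}\ge\frac{1-e^{-\dist(x,x')}}{3\vartheta}.
\]
So the Cheeger constant of $p$ for $\dist$ is at least $1/(6\vartheta)$. By Cheeger's inequality, its Poincar\'e constant is at least $1/(144\vartheta^2)$.

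Apply this to $p\propto e^{-v/\lambda}$. A conditional law of $\Pi$ is proportional to $p\,e^{-N\Psi(\bar h)/\lambda}$, and $N\Psi(\bar h)$ has oscillation at most $\Omega$ in one particle. The Holley--Stroock perturbation principle gives the first claim.

For the second, let $\bx'$ be $\bx$ with $x^i$ replaced by $x'$. Assumption \ref{as:obj} gives
\begin{equation}\label{eq:swap}
0\le NF(\mu_{\bx'})-NF(\mu_\bx)-f_{\mu_\bx}(x')+f_{\mu_\bx}(x^i)\le\frac{L|h(x')-h(x^i)|^2}{2N}\le\frac{2LR^2}N.
\end{equation}
The same principle, now applied to $\hat\mu_\bx$, finishes the proof.\qed

\subsection{The Lyapunov function}
Let $b(x)$ be the Euclidean distance from $x$ to $\partial\X$. Call a smooth density $p\propto e^{-\psi}$ on $\X$ \emph{admissible} if $\|\nabla\psi\|_*\le m_1$ and $-\langle\nabla\psi(x),x\rangle\le m_0$. The uniform density and all one-particle conditional laws of $\Pi$ are admissible.

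\begin{lemma}\label{lem:W}
The following hold.
\begin{enumerate}
\item[(i)] $1/b(x)\le1+\|x\|_x\le6\vartheta W(x)^2$ and $\dist(0,x)\le1+\sqrt\vartheta\log(6\vartheta W(x)^2)$.
\item[(ii)] $\A W\le d-W/(4\vartheta)$.
\item[(iii)] An admissible $p$ is bounded and satisfies $-\log p\le CK\log(2\vartheta W)$ and $\int W\,dp\le4\vartheta K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $y=\nabla\phi(x)$. Since $\phi\le\frac14$ on the ball of radius $\frac12$, we have $\phi^*(y)\ge|y|/2-\frac14$, and so $W^2\ge(1+|y|)/2$. Lemma \ref{lem:sc}(ii) with $x'=0$ gives
\[
1+\|x\|_x\le2+\langle x,y\rangle\le3\vartheta(1+|y|)\le6\vartheta W^2.
\]
For $x\neq0$, the set $\overline\X$ contains the unit ball and the point $x+x/\|x\|_x$. By convexity it contains the ball of radius $1/(1+\|x\|_x)$ around $x$, which bounds $1/b$.

The function $\chi(t)=\phi(tx)$ satisfies $0\le\chi'\le\sqrt{\vartheta\chi''}$ on $[0,1]$. Therefore
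\[
\sqrt{\chi''}\le1+\frac{\chi''}{1+\sqrt{\chi''}}\le1+\frac{\chi''}{1+\chi'/\sqrt\vartheta}.
\]
Integrating gives $\dist(0,x)\le1+\sqrt\vartheta\log(1+\langle x,y\rangle/\sqrt\vartheta)$, which proves (i).

(ii) We have $\nabla_yW^2=x$ and $\nabla_y^2W^2=H^{-1}$. Also $\sqrt\vartheta\|x\|_x\ge\langle x,y\rangle=\phi(x)+\phi^*(y)\ge W^2-1$. Thus
\[
\A W=\frac d{2W}-\frac{\|x\|_x^2}{4W^3}\le\frac d2-\frac{(W^2-1)^2}{4\vartheta W^3}\le d-\frac W{4\vartheta}.
\]

(iii) Put $t_0=1/(6\vartheta)$, so that $|t_0x|\le\frac12$ and $\dist(0,t_0x)\le1$. Integrating $\frac d{dt}\psi(tx)\ge-m_0/t$ over $[t_0,1]$ gives $\psi(x)\ge\psi(0)-m_1-m_0\log(6\vartheta)$. So $p$ is bounded. Since $\X$ has volume at most $(6\vartheta)^d$, we also get
\[
-\log p(x)\le m_1\dist(0,x)+m_1+(m_0+d)\log(6\vartheta)\le CK\log(2\vartheta W(x)).
\]
The operator $\A_\psi=\A-\langle\nabla\psi,\nabla\,\cdot\,\rangle_*$ is symmetric for $p$, and
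\[
\A_\psi W=\A W-\frac{\langle\nabla\psi,x\rangle}{2W}\le K-\frac W{4\vartheta}.
\]
By (i), $W$ has compact sublevel sets. For a smooth nonincreasing cutoff $0\le\zeta\le1$, integration by parts gives $\int\zeta(W)\A_\psi W\,dp=-\int\zeta'(W)\|\nabla W\|_*^2dp\ge0$. Hence $\int\zeta(W)W\,dp\le4\vartheta K$, and we let $\zeta\uparrow1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wlsi}}
\begin{lemma}[One-particle weak LSI]\label{lem:one}
Let $p$ be admissible and satisfy the mirror Poincar\'e inequality with constant $\CPI$. For $\epsilon\in(0,1)$ and every bounded density $\nu$ on $\X$,
\[
\KL(\nu\sep p)\le\kappa_\epsilon\FI(\nu\sep p)+\epsilon\Big(\int W\,d\nu+4\vartheta K\Big),\qquad\kappa_\epsilon:=\frac{CK\log(2\vartheta K/\epsilon)}{\CPI}.
\]
\end{lemma}
\begin{proof}
Assume $I:=\FI(\nu\sep p)<\infty$. By Lemma \ref{lem:sc}(iii), $b(x)|\xi|\le3\vartheta\|\xi\|_{x,*}$ for all $\xi$. Apply the Euclidean Sobolev inequality $\|u\|_{L^{d/(d-1)}}\le\|\nabla u\|_{L^1}$ to $(b-t)_+\nu$ and let $t\downarrow0$. (The exponent is $\infty$ when $d=1$.) This gives
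\[
\|b\nu\|_{L^{d/(d-1)}}\le1+3\vartheta\int\|\nabla\nu\|_*\,dx\le1+3\vartheta(m_1+\sqrt I).
\]
By Jensen's inequality and $\log\max(1,\sqrt I)\le I/4$,
\[
\int\log(\nu b^d)\,d\nu\le d\log\|b\nu\|_{L^{d/(d-1)}}\le d\log\big(3\vartheta(2+m_1)\big)+\frac d4I.
\]
Adding the bounds on $1/b$ and $-\log p$ from Lemma \ref{lem:W}, we obtain
\[
\KL(\nu\sep p)\le\frac d4I+C_1K\int\log(2\vartheta KW)\,d\nu
\]
with a universal $C_1\ge1$. Set $r=C_1K\log(2C_1\vartheta K^2/\epsilon)$. Since $\log a\le a$, we have $C_1K\log(2\vartheta KW)\le r+\epsilon W$. By homogeneity, whenever $u^2p$ is bounded,
\[
\Ent_p(u^2)\le d\int\|\nabla u\|_*^2dp+\int(r+\epsilon W)u^2dp.
\]
Take $u=g-\bar g$ with $g=\sqrt{\nu/p}$, and note that $u^2\le g^2+1$. Then \eqref{eq:rothaus} and the Poincar\'e inequality give
\[
\KL(\nu\sep p)\le\Big(d+\frac{r+2}{\CPI}\Big)\frac I4+\epsilon\int W\,d(\nu+p).
\]
Lemma \ref{lem:W}(iii) completes the proof.
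\end{proof}

Write $\nu_i$ and $\Pi_i$ for the conditional laws of the $i$th particle given the others.

\begin{lemma}[Defective entropy sandwich \cite{nitanda25}]\label{lem:sandwich}
Every bounded density $\nu$ on $\X^N$ satisfies $N\Delta(\nu)\le2LR^2+\lambda\sum_i\E_\nu\KL(\nu_i\sep\Pi_i)$.
\end{lemma}
\begin{proof}
Subtracting $\KL(\mu_*\sep\Pi_i)\ge0$ and using \eqref{eq:swap} with $x'\sim\mu_*$ gives
\[
\lambda\E_\nu\KL(\nu_i\sep\Pi_i)\ge\lambda\E_\nu\Ent(\nu_i)-\lambda\Ent(\mu_*)+\E_\nu\Big[f_{\mu_\bx}(x^i)-\int f_{\mu_\bx}d\mu_*\Big]-\frac{2LR^2}N.
\]
Sum over $i$. By the chain rule and convexity of $\Ent$, we have $\sum_i\E_\nu\Ent(\nu_i)\ge\Ent(\nu)$. By convexity of $F$, we have $\int f_{\mu_\bx}d(\mu_\bx-\mu_*)\ge F(\mu_\bx)-F(\mu_*)$. The claim follows.
\end{proof}

\begin{lemma}[After \cite{wang}]\label{lem:upi}
If $N\ge(2m_2/\CPI)^2$, then $\Pi$ satisfies the mirror Poincar\'e inequality with constant $\CPI/2$.
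\end{lemma}
\begin{proof}
For $u\in C_c^\infty(\X^N)$, let $\xi_i=H(x^i)^{-1}\nabla_iu$ and $\A_iu=\nabla_i\cdot\xi_i-\langle\nabla_iV,\xi_i\rangle$. The conditional Poincar\'e inequality and Cauchy--Schwarz give $\int(\A_iu)^2d\Pi\ge\CPI\int\|\nabla_iu\|_*^2d\Pi$.

For $i\ne j$ we have $\nabla_j\A_iu=\A_i\nabla_ju-\lambda^{-1}\Gamma_{ji}\xi_i$. Two integrations by parts give
\[
\int\A_iu\,\A_ju\,d\Pi=\int\Big(\big\|H(x^i)^{-1/2}\nabla_{ij}^2u\,H(x^j)^{-1/2}\big\|_{\mathsf F}^2+\frac1\lambda\langle\xi_j,\Gamma_{ji}\xi_i\rangle\Big)d\Pi.
\]
Sum over all $i,j$, using $\Gamma\succeq0$ and the bound on $\Gamma_{ii}$ in \eqref{eq:hessbd}. We get
\[
\int\Big(\sum_i\A_iu\Big)^2d\Pi\ge\Big(\CPI-\frac{m_2}{\sqrt N}\Big)\int\|\nabla u\|_*^2d\Pi\ge\frac\CPI2\int\|\nabla u\|_*^2d\Pi.
\]
Since the metric is complete, $-\sum_i\A_i$ is essentially self-adjoint on $C_c^\infty$ \cite[Section 3.2]{bgl}. The last inequality then places its spectrum in $\{0\}\cup[\CPI/2,\infty)$, and its kernel consists of the constants.
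\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wlsi}]
Since $\sum_i\E_\nu\FI(\nu_i\sep\Pi_i)=\FI(\nu\sep\Pi)$, Lemmas \ref{lem:one} and \ref{lem:sandwich} give
\begin{equation}\label{eq:def}
\KL(\nu\sep\Pi)\le\frac N\lambda\Delta(\nu)\le\frac{2LR^2}\lambda+\kappa_\epsilon\FI(\nu\sep\Pi)+\epsilon N\big(\bW(\nu)+4\vartheta K\big).
\end{equation}
Suppose now that $N\ge(2m_2/\CPI)^2$ and $\nu\ne\Pi$, and let $g=\sqrt{\nu/\Pi}$. Apply \eqref{eq:def} to the bounded density $(g-\bar g)^2\Pi/\Var_\Pi(g)$ and multiply by $\Var_\Pi(g)\le1$. Using \eqref{eq:rothaus}, $(g-\bar g)^2\le g^2+1$, $\bW(\Pi)\le4\vartheta K$ and $LR^2/\lambda\le K$, we obtain
\begin{equation}\label{eq:tight}
\KL(\nu\sep\Pi)\le(2K+2)\Var_\Pi(g)+\kappa_\epsilon\FI(\nu\sep\Pi)+\epsilon N\big(\bW(\nu)+8\vartheta K\big).
\end{equation}
Lemma \ref{lem:upi} gives $\Var_\Pi(g)\le\FI(\nu\sep\Pi)/(2\CPI)$.

Finally, replace $\epsilon$ by $\epsilon/(9\vartheta K)$ and use $\bW\ge1$. For large $N$ the theorem follows from \eqref{eq:tight} and \eqref{eq:gap}. For the remaining $N$ it follows from \eqref{eq:def}.
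\end{proof}

\section{Deferred Proofs}\label{app:proofs}

\subsection{Preliminaries for the interpolations}
The step size condition reads $\tau(m_1+m_2+d)\le c$. For $0\le s\le\tau$, define the drift map
\[
T_s(\bx):=\nabla\phi^*\big(\nabla\phi(\bx)-s\nabla V(\bx)\big).
\]
Let $P_s=e^{s\A}$ act on $\X^N$. This semigroup is symmetric for Lebesgue measure, and its diffusion does not explode, by Lemma \ref{lem:W}(ii). One step of \eqref{eq:alg} maps $\nu$ to $P_\tau(T_\tau)_\sharp\nu$.

\begin{lemma}\label{lem:T}
The map $T_s$ is a diffeomorphism of $\X^N$, and $\|DT_s-I\|_\bx\le Cs(m_1+m_2)$. Let $\bz=T_s\bx$. The path $r\mapsto(T_r\bx)^i$ from $x^i$ to $z^i$ has length at most $2sm_1$, and the local norms along it agree up to a factor $1+Csm_1$. Moreover,
\[
W(z^i)\le W(x^i)+s(m_0+m_1),\qquad W(x^i)\le2\sqrt\vartheta\,W(z^i).
\]
\end{lemma}
\begin{proof}
The claims about the path follow from Lemma \ref{lem:sc}(i) for $\phi^*$. The derivative is
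\begin{equation}\label{eq:DT}
DT_s(\bx)=H(\bz)^{-1}\big(H(\bx)-s\nabla^2V(\bx)\big),
\end{equation}
so its bound follows from \eqref{eq:hessbd}. The function $\phi-sV$ has positive definite Hessian, so $T_s$ is injective and open. It moves points by a bounded distance in a complete metric, so it is proper. Its image is therefore also closed, and $T_s$ is onto.

Let $g=\nabla_iV(\bx)$. The Taylor bound for $\phi^*$ in Lemma \ref{lem:sc}(i), applied at each end of the path, gives
\[
W(z^i)^2\le W(x^i)^2-s\langle g,x^i\rangle+s^2m_1^2,\qquad W(x^i)^2\le W(z^i)^2+\tfrac12\|z^i\|_{z^i}+\tfrac14.
\]
Now use $-\langle g,x^i\rangle\le m_0$ and $W\ge1$ in the first inequality, and Lemma \ref{lem:W}(i) in the second.
\end{proof}

Since $\det DT_s$ is bounded above and below, $T_s$ and $T_s^{-1}$ preserve regularity of densities. So does $P_s$. Lemma \ref{lem:W}(ii), with localization and Fatou's lemma, gives $P_sW\le e^{-s/(4\vartheta)}W+sd$. Hence
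\begin{equation}\label{eq:mom}
\bW\big(P_s(T_t)_\sharp\nu\big)\le e^{-s/(4\vartheta)}\bW(\nu)+K\tau\qquad(0\le s,t\le\tau).
\end{equation}

To justify differentiation we use the form domain $\mathcal D=\{u\in L^2(d\bx):\int\|\nabla u\|_*^2d\bx<\infty\}$. By completeness, $C_c^\infty$ is dense in $\mathcal D$. The potential $V$ belongs to $\mathcal D$, because it is Lipschitz for $\dist$ and $\dist(0,\cdot)\in L^2$ by Lemma \ref{lem:W}. By the spectral theorem, for $s>0$ the operator $P_s$ maps the dual space $\mathcal D'$ boundedly into $\mathcal D$ and depends smoothly on $s$. In particular, $\log P_s\nu\in\mathcal D$ for regular $\nu$ and $s>0$.

\subsection{Proof of Proposition \ref{prop:step}: first order}
Take $\rho_s=P_s(T_s)_\sharp\nu$. The moment bound follows from \eqref{eq:mom}.

\paragraph{Step 1: the derivative flow.} Let $a(y)=H(\nabla\phi^*(y))$. For one particle, consider
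\begin{equation}\label{eq:flow}
dY_t=\sqrt2\,a(Y_t)^{1/2}dB_t,\qquad dJ_t=\tfrac1{\sqrt2}Da(Y_t)[J_t]\,a(Y_t)^{-1/2}dB_t,\qquad Z_t=\nabla\phi^*(Y_t).
\end{equation}
Write $|\xi|_t=\|\xi\|_{Z_t,*}$. Since $Da[J]=\nabla^3\phi[H^{-1}J]$, self-concordance gives $\|a^{-1/2}Da[J]a^{-1/2}\|_{\mathsf F}^2\le4d\|J\|_*^2$.

Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the first time after $\sigma_n$ at which $|Y_t-Y_{\sigma_n}|_{\sigma_n}=\frac12$. On $[\sigma_n,\sigma_{n+1}]$, the norms $|\cdot|_t$ and $|\cdot|_{\sigma_n}$ agree up to a factor $2$, and $\dist(Z_{\sigma_n},Z_t)\le1$. For $s\le\tau$, It\^o's isometry and the inequalities of Doob and Gr\"onwall give
\begin{equation}\label{eq:leg}
\E|Y_{s\wedge\sigma_1}-Y_0|_0^2\le8sd,\qquad\E\sup_{t\le s\wedge\sigma_1}|J_t-J_0|_0^2\le Csd\,|J_0|_0^2.
\end{equation}
Thus, with $q=Csd\le\frac12$, we have $\Pr(\sigma_1\le s)\le q$ and $\E[|J_{\sigma_1}|_{\sigma_1}^2;\sigma_1\le s]\le q|J_0|_0^2$. These bounds are uniform in the starting point. The strong Markov property therefore gives
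\[
\Pr(\sigma_n\le s)\le q^n,\qquad\E\Big[\sup_{\sigma_n\le t\le s\wedge\sigma_{n+1}}|J_t|_t^2\,;\,\sigma_n\le s\Big]\le Cq^n|J_0|_0^2.
\]
Summing over $n$, we obtain
\begin{equation}\label{eq:exit}
\E\sup_{t\le s}|J_t|_t^2\le C|J_0|_0^2,\qquad\E\big[|J_s|_s^2;\sigma_1\le s\big]\le Csd\,|J_0|_0^2,\qquad\E\,\dist(Z_0,Z_s)^2\le Csd.
\end{equation}
For the last bound we used \eqref{eq:leg} on $\{\sigma_1>s\}$, and $\sum_{n\ge1}(n+1)^2q^n\le Cq$ on the complement.

\paragraph{Step 2: differentiating the semigroup.} Run \eqref{eq:flow} for each particle, with independent Brownian motions. We claim that for $u\in C_c^\infty(\X^N)$ and deterministic initial data,
\begin{equation}\label{eq:comm}
\langle\nabla P_su(\mathbf Z_0),\mathbf J_0\rangle_*=\E\langle\nabla u(\mathbf Z_s),\mathbf J_s\rangle_*.
\end{equation}
In dual coordinates, $u_t=P_{s-t}u$ solves $\partial_tu_t+\Tr(a\nabla_y^2u_t)=0$, with $a$ block diagonal. Differentiating this equation in a direction $\mathbf J$ produces the extra term $\Tr(Da[\mathbf J]\nabla_y^2u_t)$. In It\^o's formula it is cancelled by the covariation $d\langle\mathbf J,\mathbf Y\rangle_t=Da[\mathbf J_t]\,dt$. Hence
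\[
\langle\nabla_yu_t(\mathbf Y_t),\mathbf J_t\rangle=\langle\nabla u_t(\mathbf Z_t),\mathbf J_t\rangle_*
\]
is a local martingale.

Consider any product of dual Dikin ellipsoids of radius $\frac12$, and normalize it linearly. On it the equation has uniformly elliptic, uniformly Lipschitz coefficients, a bounded solution, and data bounded in $C^3$. All these bounds are independent of the center. Schauder estimates give $\sup_{t,\bx}\|\nabla u_t\|_*<\infty$. By \eqref{eq:exit}, the local martingale is then a martingale, which proves \eqref{eq:comm}.

\paragraph{Step 3: entropy dissipation.} Let $\mathbf X\sim\nu$. For $u\in C_c^\infty$ we have $\frac d{ds}\E u(T_s\mathbf X)=-\E\langle\nabla u(T_s\mathbf X),\nabla V(\mathbf X)\rangle_*$, with the inner product taken at $T_s\mathbf X$. So $s\mapsto(T_s)_\sharp\nu$ is Lipschitz in $\mathcal D'$, and $s\mapsto\rho_s$ is locally Lipschitz in $L^2$ for $s>0$. It is also continuous in $L^2$ at $s=0$, as one sees by approximating $\nu$ with compactly supported continuous functions. The densities $\rho_s$ are uniformly regular, so $\KL(\rho_s\sep\Pi)$ has the stated continuity properties.

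Fix $s$, and start \eqref{eq:flow} from $\mathbf Z_0=T_s\mathbf X$ and $\mathbf J_0=\nabla V(\mathbf X)$. Then $\mathbf Z_s\sim\rho_s$. By \eqref{eq:comm}, for almost every $s$,
\[
\int u\,\partial_s\rho_s=-\int\langle\nabla u,\nabla\rho_s\rangle_*-\E\langle\nabla u(\mathbf Z_s),\mathbf J_s\rangle_*.
\]
This extends by density to all $u\in\mathcal D$. Choose $u=\log(\rho_s/\Pi)$ and apply Young's inequality:
\begin{align}
\frac d{ds}\KL(\rho_s\sep\Pi)&=-\FI(\rho_s\sep\Pi)-\E\langle\nabla u(\mathbf Z_s),\mathbf J_s-\nabla V(\mathbf Z_s)\rangle_*\notag\\
&\le-\tfrac12\FI(\rho_s\sep\Pi)+\tfrac12\E\|\mathbf J_s-\nabla V(\mathbf Z_s)\|_{\mathbf Z_s,*}^2.\label{eq:first}
\end{align}

\paragraph{Step 4: the error term.} Condition on $\mathbf X$ and put $f=f_{\mu_{\mathbf X}}/\lambda$. Fix a particle and drop its index, so that $J_0=\nabla f(X)$ and $|J_0|_0\le2m_1$.

On $\{\sigma_1>s\}$, the points $X$ and $Z_s$ are joined by two dual segments along which the local norms are comparable. Integrating $\nabla^2f$ along them gives
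\[
|J_s-\nabla f(Z_s)|_s\le2|J_s-J_0|_0+Cm_2\big(sm_1+|Y_s-Y_0|_0\big).
\]
On $\{\sigma_1\le s\}$, the left side is at most $|J_s|_s+m_1$. By \eqref{eq:leg} and \eqref{eq:exit},
\[
\E|J_s-\nabla f(Z_s)|_s^2\le Csd\,m_1^2+Cm_2^2(s^2m_1^2+sd).
\]
The change in the empirical measure contributes, by Assumption \ref{as:reg} and \eqref{eq:exit},
\[
\sum_i\E\|\nabla f(Z_s^i)-\nabla_iV(\mathbf Z_s)\|_{Z_s^i,*}^2\le m_2^2\,\E\,\dist(\mathbf X,\mathbf Z_s)^2\le CNm_2^2(s^2m_1^2+sd).
\]
So the last term of \eqref{eq:first} is at most $CN\tau(m_1+m_2)^2(\tau m_1^2+d)=N\delta_\eta^{(1)}/\lambda^2$.\qed

\subsection{Proof of Proposition \ref{prop:step}: second order}
Write $t=\tau-s$ and define
\[
\nu_s=P_s(T_\tau)_\sharp\nu,\qquad\Pi^s=(T_t)_\sharp\Pi,\qquad\rho_s=(T_t^{-1})_\sharp\nu_s.
\]
Then $\rho_0=\nu$, $\rho_\tau=P_\tau(T_\tau)_\sharp\nu$, and $\KL(\rho_s\sep\Pi)=\KL(\nu_s\sep\Pi^s)$. The moment bound follows from \eqref{eq:mom} and Lemma \ref{lem:T}. The reference measure solves the continuity equation
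\begin{equation}\label{eq:cont}
\partial_s\Pi^s+\nabla\cdot(\Pi^sH^{-1}g_s)=0,\qquad g_s:=\nabla V\circ T_t^{-1}.
\end{equation}
We first show that $e_s:=\nabla\log\Pi^s+g_s$ satisfies the pointwise bound
\begin{equation}\label{eq:e}
\|e_s\|_*\le C\tau\sqrt N\big[(m_1+m_2)(m_1+d)+d(c_4m_1+m_3)\big].
\end{equation}

\paragraph{Step 1: a formula for $e_s$.} Let $\bz=T_t\bx$. Up to a constant, $\log\Pi^s(\bz)=-V(\bx)-\log\det DT_t(\bx)$. Differentiating in $\bx$ gives
\[
DT_t^\top e_s(\bz)=(DT_t-I)^\top\nabla V(\bx)-\nabla\log\det DT_t(\bx).
\]
By Lemma \ref{lem:T}, it suffices to bound the right side in $\|\cdot\|_{\bx,*}$. Its first term has norm at most $Ct(m_1+m_2)m_1\sqrt N$. For the second, put $\Lambda=\log\det H$ and use \eqref{eq:DT} to write
\begin{equation}\label{eq:logdet}
\log\det DT_t=\big[\Lambda(\bx)-\Lambda(T_t\bx)\big]+\big[\log\det(H-t\nabla^2V)-\log\det H\big](\bx).
\end{equation}

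\paragraph{Step 2: the first bracket.} For one particle,
\[
\nabla\Lambda[u]=\Tr(H^{-1}\nabla^3\phi[u]),\qquad\nabla^2\Lambda[u,u]=\Tr(H^{-1}\nabla^4\phi[u,u])-\Tr\big((H^{-1}\nabla^3\phi[u])^2\big).
\]
Thus $\|\nabla\Lambda\|_*\le2d$ and $\|\nabla^2\Lambda\|_x\le(c_4+4)d$. The gradient of the first bracket in \eqref{eq:logdet} is
\[
\nabla\Lambda(\bx)-\nabla\Lambda(\bz)-(DT_t-I)^\top\nabla\Lambda(\bz).
\]
By Lemma \ref{lem:T}, its norm is at most $Ctd\sqrt N(c_4m_1+m_1+m_2)$.

\paragraph{Step 3: the second bracket.} Choose linear coordinates in each block so that $H(\bx)=I$ at the given point. Let $u$ be a unit vector in block $i$. Then $\|G\|\le A\sqrt N$ and $|\partial_u\bar h|\le A/N$, while $\partial_uG$ has rank at most $d$ and norm at most $A$. Differentiating \eqref{eq:hess} expresses $\lambda\nabla^3V[u]$ as the sum of the following matrices.
\begin{center}
\renewcommand{\arraystretch}{1.3}
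\begin{tabular}{lll}
Matrix&Rank at most&Norm at most\\\hline
$\nabla^3f_{\mu_\bx}(x^i)[u]$ in block $(i,i)$&$d$&$A_3$\\
$\operatorname{diag}_j\langle\nabla^2\Psi\,\partial_u\bar h,D^2h(x^j)\rangle$&$Nd$&$LA^2/N$\\
$\frac1N(\partial_uG)^\top\nabla^2\Psi\,G$, and its transpose&$d$ each&$LA^2/\sqrt N$ each\\
$\frac1NG^\top\nabla^3\Psi[\partial_u\bar h]\,G$&$Nd$&$L_3A^3/N$
\end{tabular}
\end{center}
So the nuclear norm of $\nabla^3V[u]$ is at most $dm_3$, independently of $N$. The nuclear norm of $\nabla^3\phi[u]$ is at most $2d$.

Let $Q=(I-t\nabla^2V)^{-1}$, so that $\|Q-I\|\le Ctm_2$. The derivative of the second bracket along $u$ is
\[
\Tr\big((Q-I)\nabla^3\phi[u]\big)-t\,\Tr\big(Q\nabla^3V[u]\big),
\]
whose absolute value is at most $Ctd(m_2+m_3)$. There are $N$ blocks, so the gradient has norm at most $Ctd\sqrt N(m_2+m_3)$. This proves \eqref{eq:e}, which says that $\|e_s\|_*^2\le N\delta_\eta^{(2)}/\lambda^2$.

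\paragraph{Step 4: entropy dissipation.} For fixed $N$, the function $\log\Pi^s+V$ is bounded, and $\nabla\log\Pi^s$, $g_s$ and $Dg_s$ are bounded in local norms. Hence $\nabla\cdot(H^{-1}g_s)$ and $\partial_s\log\Pi^s$ are bounded, and $u=\log(\nu_s/\Pi^s)$ lies in $\mathcal D$ for $s>0$. These facts give the stated continuity properties and justify the following integrations by parts. By $\partial_s\nu_s=\A\nu_s$ and \eqref{eq:cont},
\begin{align*}
\frac d{ds}\KL(\nu_s\sep\Pi^s)&=-\int\langle\nabla u,\nabla\log\nu_s+g_s\rangle_*d\nu_s=-\FI(\nu_s\sep\Pi^s)-\int\langle\nabla u,e_s\rangle_*d\nu_s\\
&\le-\tfrac34\FI(\nu_s\sep\Pi^s)+N\delta_\eta^{(2)}/\lambda^2.
\end{align*}
Finally, $\log(\rho_s/\Pi)=u\circ T_t$. If the constant $c$ in the step size condition is small enough, Lemma \ref{lem:T} gives $\FI(\rho_s\sep\Pi)\le\frac32\FI(\nu_s\sep\Pi^s)$. This proves \eqref{eq:diss}.\qed

\subsection{Proof of Theorem \ref{thm:main}}
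Suppose first that $\mu_0$ is regular, so that every $\mu_k^{(N)}$ is regular. Iterating \eqref{eq:mom} gives
\[
\sup_k\bW(\mu_k^{(N)})\le W_0+\frac{K\tau}{1-e^{-\tau/(4\vartheta)}}\le W_0+8\vartheta K.
\]
Let $\rho_s$ be the curve of Proposition \ref{prop:step} from $\mu_k^{(N)}$ to $\mu_{k+1}^{(N)}$. Then $\bW(\rho_s)\le B:=20\vartheta^{3/2}KW_0$. Theorem \ref{thm:wlsi} with $\epsilon=\varepsilon/B$ yields
\[
\frac\lambda{2N}\FI(\rho_s\sep\Pi)\ge\gamma\big(\Delta(\rho_s)-\beta_N-\lambda\varepsilon\big).
\]
Put $E=\beta_N+\lambda\varepsilon+\delta_\eta/(\gamma\lambda)$. By \eqref{eq:gap} and \eqref{eq:diss},
\[
\frac d{ds}\big(\Delta(\rho_s)-E\big)\le-\gamma\big(\Delta(\rho_s)-E\big).
\]
Integrating over $[0,\lambda\eta]$ and iterating gives $\Delta(\mu_k^{(N)})-E\le e^{-\gamma\lambda\eta k}(\Delta(\mu_0^{(N)})-E)$. Since $E\ge\beta_N\ge\Delta(\Pi)$, the theorem follows for regular $\mu_0$.

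For a general bounded $\mu_0$, apply this to $(1-a)\mu_0+a\,\mathrm{Unif}(\X)$ and let $a\downarrow0$. The $N$-particle update is a bounded linear map on $L^\infty$, so the densities at step $k$ converge uniformly. Since $V$ and $W$ are Lebesgue integrable, every term in the bound converges.\qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Here $y=\tan x$, and the diffusion is $dY_t=\sqrt{2(1+Y_t^2)}\,dB_t$. In (i) and (iii) the particles are independent with a common law $\mu_k$, so $\Delta(\mu_k^{(N)})=\KL(\mu_k\sep\mu_*)$.

(i) We have $\mu_*\propto\cos^4x$, so $\E_{\mu_*}y^2=\frac13$ and $\E_{\mu_*}y^4=1$. The drift step is $y\mapsto(1-4\eta)y$. Since $\A y^2=2(1+y^2)$, the moments $a_k=\E_{\mu_k}y^2$ satisfy $a_{k+1}+1=e^{2\eta}((1-4\eta)^2a_k+1)$. For small $\eta$ they are uniformly bounded, and
\[
a_k\longrightarrow\frac{1-e^{-2\eta}}{e^{-2\eta}-(1-4\eta)^2}=\frac13+\frac49\eta+O(\eta^2).
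\]
Since $\A y^4=12(y^2+y^4)$, the moments $b_k=\E_{\mu_k}y^4$ satisfy
\[
b_{k+1}\le e^{12\eta}(1-4\eta)^4b_k+C\eta\le e^{-4\eta}b_k+C\eta.
\]
So $b_k\le C$. Cauchy--Schwarz now gives
\[
(a_k-\tfrac13)^2\le2(b_k+1)\int(\sqrt{\mu_k}-\sqrt{\mu_*})^2\,dx\le C\,\KL(\mu_k\sep\mu_*),
\]
which proves (i).

(ii) The minimizer $\mu_*$ is uniform. Let $S_N=N^{-1/2}\sum_iX^i$ with independent $X^i\sim\mu_*$. By the central limit theorem,
\[
N\Delta(\nu)\ge N\Delta(\Pi)=-\log\E e^{-S_N^2/2}\longrightarrow\tfrac12\log(1+\pi^2/12)>0.
\]

(iii) The algorithm is now the exact diffusion. In the coordinate $r=\operatorname{arsinh}y$ it reads $dr_s=-\tanh r_s\,ds+\sqrt2\,dB_s$. In this coordinate $\mu_*$ has density $1/(\pi\cosh r)$, and $W\le Ce^{|r|/2}$. Let
\[
t=2\log(1/\varepsilon),\qquad\mu_0=(1-\varepsilon)\mu_*+\varepsilon\,\mu_*(\,\cdot\mid r\ge t).
\]
Then $W_0\le C$, and convexity gives $\KL(\mu_0\sep\mu_*)\le\varepsilon(t+C)$.

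Take $k=\lfloor t/(4\eta)\rfloor$ and $S=\{r\ge3t/4\}$. Since $r_s\ge r_0-s+\sqrt2B_s$, we have $\mu_k(S)\ge\varepsilon/2$, while $\mu_*(S)\le Ce^{-3t/4}$. For small $\varepsilon$, the data processing inequality gives
\[
\KL(\mu_k\sep\mu_*)\ge\mu_k(S)\Big(\log\frac{\mu_k(S)}{\mu_*(S)}-1\Big)\ge\frac\varepsilon2\Big(\frac t4-C\Big).
\]
The assumed bound then forces $e^{-\gamma\eta k}\ge\frac19$. Since $\eta k\ge t/4-1$, we conclude that $\gamma\le C/t$.\qed

\end{document}
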